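\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{No Fast Progress Without False Discoveries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent minimizes a convex Lipschitz population risk to accuracy $\eps$ with $O(1/\eps^2)$ examples and as many gradient queries. It does not guarantee that the sample still represents the population at the points it visits. Livni asked whether such false discoveries are necessary for learning at the optimal rate. We prove that they are, for every randomized first-order method, in polynomial dimension.

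First, a method whose empirical gradients stay $\eps$-accurate along its trajectory needs $\Omega(1/\eps^3)$ examples, and this is tight. Second, we determine the oracle complexity of algorithmic stability. The best uniform stability of an $\eps$-accurate method with $m$ examples and $T$ queries is
\[
\Theta\Big(\frac1{\eps m}+\frac{1}{\eps^3m\sqrt T}\Big).
\]
Thus at the optimal rate every method with $O(m)$ queries has constant instability, and stability $O(1/\sqrt m)$ costs $\Theta(m^2)$ queries. Third, a method that sees only the empirical risk and makes at most $c/\eps^4$ queries needs $\sqrt d$ examples in dimension $d$, up to factors polynomial in $\eps$ and $\log d$. The previous lower bound was logarithmic in $d$, and the exponent $1/2$ is optimal.
\end{abstract}

\section{Introduction}

Adaptive data analysis \cite{DFH} studies what can be learned from a sample when each question depends on earlier answers. The danger is a false discovery: a conclusion that holds for the sample and fails for the population. The standard protection is some form of algorithmic stability \cite{BE,BNS}.

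Stochastic Convex Optimization (SCO) \cite{SSSS} is a good place to measure the cost of this protection. We are given $m$ independent convex Lipschitz losses and wish to minimize their expectation to accuracy $\eps$. Stochastic Gradient Descent (SGD) uses each example once. It needs $O(1/\eps^2)$ examples and $O(1/\eps^2)$ steps, and both bounds are optimal in high dimension \cite{NY}. However, the empirical and population risks of its output can differ by a constant \cite{KLMS}. Full-batch Gradient Descent (GD) reuses the whole sample at each step:
\begin{equation}\label{eq:gd}
w_{t+1}=\Pi\Big(w_t-\frac{\eta}{m}\sum_{i=1}^m\nabla f(w_t,x_i)\Big).
\end{equation}
With $O(1/\eps^2)$ steps it can overfit \cite{AKL}. With $1/\eps^4$ smaller steps it is stable and generalizes \cite{BFGT}.

Livni \cite{Liv22} observed that even the stable version meets empirical gradients that are far from the true ones. He asked whether inaccurate gradients are necessary for learning at the optimal rate. For GD, he showed that $\tilde\Omega(1/\eps^{2.5})$ examples are needed if a first-order mechanism must keep both its answers and the empirical gradients accurate.

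These results concern particular update rules. They leave open whether a better algorithm could have all the desired properties together:
\begin{center}
Can any first-order method match the sample and query complexity of SGD\\ and also avoid false discoveries?
\end{center}

\paragraph{Our contribution}
We answer this question in the negative. The lower bounds allow arbitrary randomization and computation between queries, and the query points need not lie in the span of earlier gradients.

Our first result is about the trajectory. Every $\eps$-accurate method, on some instance, queries a point where the empirical gradient has error $\Omega(1/(\eps^2m))$. At the optimal sample size this error is a constant. Reducing it to $\eps$ takes $\Theta(1/\eps^3)$ examples. This strengthens the $\tilde\Omega(1/\eps^{2.5})$ bound of \cite{Liv22} and extends it from GD to all methods.

Our second and main result is about the output. We find the optimal tradeoff between accuracy, sample size, number of queries and uniform stability, up to constant factors. Bassily, Feldman, Guzm\'an and Talwar \cite{BFGT} showed that GD and SGD need order $m^2$ steps to be both optimally accurate and optimally stable. We show that no first-order method does better. The corresponding quadratic barrier for differentially private optimization turned out to be false \cite{AFKT,KLL,CJJ}. For stability, whose guarantees do not depend on the dimension, the barrier is real.

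Our third result is about methods that, like \eqref{eq:gd}, see only the empirical risk. Amir, Carmon, Koren and Livni \cite{ACKL} showed that they need $\Omega(1/\eps^4)$ queries when the dimension is exponential in $m$. We prove this in dimension $\tilde O(m^2)\cdot\mathrm{poly}(1/\eps)$, and show that the exponent $2$ cannot be lowered. The dependence on $\eps$ in this third result is not tight.

\paragraph{Related work}
Lower bounds in polynomial dimension were known for GD itself \cite{SSK,Liv24}. Those constructions use the update rule to write the sample into the iterate. We also use the iterate to carry the sample, but we must force an arbitrary algorithm to put it there. Oracle lower bounds are also known for reproducibility under inexact computation \cite{Ahn} and for private optimization \cite{MN}.

We borrow four ideas. An accurate learner must correlate with $\Omega(1/\eps^2)$ examples, as shown in \cite{ADH}. Random embeddings restrict general algorithms to the span of the vectors they have seen \cite{NY,WS}. Losses built from exponentially many nearly orthogonal directions are due to Feldman \cite{Fel}. Finally, \cite{ACKL} attaches harmful directions to the gradients that are needed for progress.

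\section{Background}

\subsection{Adaptive Data Analysis}
In the model of \cite{DFH}, an oracle holds a sample and an analyst asks it for the expectations of adaptively chosen functions. The oracle is \emph{accurate} if its answers are close to the population means. It is \emph{post hoc generalizing} \cite{CLN,NSS} if the empirical means of the queried functions are close to their population means. In the version studied in \cite{Liv22}, the analyst submits a point $w$ and asks for the gradient there. The oracle has \emph{first-order access} if it sees only the values and gradients of its examples at the submitted points.

\subsection{Stochastic Convex Optimization}
Let $\B$ be the unit ball of $\R^d$ and $\Pi$ the projection onto it. A \emph{loss} is a function $f(w,x)$ that is convex and $L$-Lipschitz in $w\in\R^d$. We fix $L=8$, since rescaling affects only constants. A loss comes with a fixed choice of subgradient $\nabla f(w,x)$. An \emph{instance} is a loss together with a distribution $D$ over examples. For $S=(x_1,\dots,x_m)\sim D^m$, let
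\[
F(w)=\E_{x\sim D}f(w,x),\qquad F_S(w)=\frac1m\sum_{i=1}^mf(w,x_i),
\]
and let $\nabla F,\nabla F_S$ be the corresponding averages of $\nabla f$. The \emph{excess risk} of $w$ is $F(w)-\min_\B F$.

\section{Problem setup}

We treat an analyst and an oracle with first-order access as a single algorithm.

\begin{definition}
A \emph{first-order method} with $T\ge1$ queries is a randomized algorithm that adaptively chooses $w_1,\dots,w_T\in\B$. After choosing $w_t$ it receives $f(w_t,x_i)$ and $\nabla f(w_t,x_i)$ for all $i\le m$. At the end it outputs $w_S\in\B$. A \emph{full-batch method} receives only $F_S(w_t)$ and $\nabla F_S(w_t)$. A method is an \emph{$\eps$-learner} if its expected excess risk is at most $\eps$ on every instance in dimension $d$.
\end{definition}

One query returns $m$ gradients. Our lower bounds on $T$ therefore also hold for the number of individual gradient evaluations.

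\begin{definition}[\cite{Liv22}]
A method is \emph{$(\eps,\delta)$-post hoc generalizing} if on every instance, with probability at least $1-\delta$, we have $\|\nabla F_S(w_t)-\nabla F(w_t)\|\le\eps$ for all $t\le T$.
\end{definition}

When the analyst is arbitrary, requiring only that the oracle's \emph{answers} be accurate costs almost nothing. The analyst can query each point twice. The oracle first returns the mean gradient $\hat g$ of a holdout set, and then $\hat g+\frac{\eps}{2L}\nabla f(w_t,x_t)$ for a fresh example $x_t$. The analyst subtracts the two answers and runs SGD. The trajectory is independent of the holdout, so all answers are accurate with $\tilde O(1/\eps^2)$ examples. This is why we study the post hoc requirement.

\begin{definition}[\cite{BE,HRS}]
A method is \emph{$\gamma$-uniformly stable} if for every loss $f$, all samples $S,S'$ that differ in one example, and every example $x$,
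\[
\E f(w_S,x)-\E f(w_{S'},x)\le\gamma .
\]
The expectations are over the randomness of the method.
\end{definition}

This condition follows from the stronger one $\E\|w_S-w_{S'}\|\le\gamma/L$, so our lower bound covers both.

\section{Main Results}

Throughout, $c,C>0$ are absolute constants and $\eps$ is smaller than a suitable absolute constant. The upper bounds hold in every dimension and are proved in Appendix~\ref{app:upper}. We begin with the trajectory. The proof is in Section~\ref{sec:prf1}.

\begin{theorem}\label{thm:traj}
Let $d\ge\lceil mT/\eps\rceil^{21}$. Consider a first-order method whose excess risk, on every instance, is below $4\eps$ with probability at least $3/4$. (Every $\eps$-learner qualifies.) There is an instance on which, with probability at least $1/2$,
\[
\max_{t\le T}\|\nabla F_S(w_t)-\nabla F(w_t)\|\ge\frac{c}{\eps^2m}.
\]
In particular, if the method is $(\eps,1/3)$-post hoc generalizing then $m=\Omega(1/\eps^3)$. Conversely, there is an $(\eps,1/3)$-post hoc generalizing $\eps$-learner with $m=O(1/\eps^3)$ and $T=O(1/\eps^2)$.
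\end{theorem}

The gradient of a nonsmooth loss is discontinuous, so one might settle for less: that convex Lipschitz statistics generalize at the final output. Uniform stability gives this guarantee. The next theorem determines its cost. The proof is in Section~\ref{sec:prf2}.

\begin{theorem}\label{thm:stab}
Let $d\ge\lceil mT/\eps\rceil^{21}$. For every $\eps$-learner with $m$ examples and $T$ queries there are an instance $(f,D)$ and a second loss $\psi$, both fixed before the sample is drawn, such that
\begin{equation}\label{eq:gap}
\E\Big[\frac1m\sum_{i=1}^m\psi(w_S,x_i)-\E_{x\sim D}\psi(w_S,x)\Big]\ge c\Big(\frac1{\eps m}+\frac1{\eps^3m\sqrt T}\Big).
\end{equation}
If the learner is $\gamma$-uniformly stable, then $\gamma$ obeys the same lower bound. Conversely, for all $m,T\ge C/\eps^2$ there is an $\eps$-learner with uniform stability $O\big(\frac1{\eps m}+\frac1{\eps^3m\sqrt T}\big)$.
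\end{theorem}

Taking $\eps=\Theta(1/\sqrt m)$ gives the following.

\begin{corollary}
In dimension $\mathrm{poly}(m,T)$, a $\gamma$-uniformly stable first-order method with expected excess risk $O(1/\sqrt m)$ has $\gamma=\Omega(\sqrt{m/T})$. In particular, $T=O(m)$ forces $\gamma=\Omega(1)$, and $\gamma=O(1/\sqrt m)$ forces $T=\Omega(m^2)$.
\end{corollary}

So the usual bound of optimization error plus uniform stability cannot give the optimal dimension-free rate for any method with $o(m^2)$ queries.

Finally we consider methods that average over the whole sample at every query. The lower bound is proved in Section~\ref{sec:fb}.

\begin{theorem}\label{thm:fb}
Let $T\le c/\eps^4$ and $d\ge Cm^2T^5\eps^{-2}\log(mT/\eps)$. For every full-batch method there is an instance on which its excess risk is at least $3\eps$ with probability at least $0.9$. Hence every full-batch $\eps$-learner with $T\le c/\eps^4$ needs
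\[
m=\tilde\Omega\big(\eps\sqrt d/T^{5/2}\big)\ge\tilde\Omega\big(\eps^{11}\sqrt d\big).
\]
Conversely, there is a full-batch $\eps$-learner with $T=O(1/\eps^2)$ and $m=O\big(1/\eps^2+\sqrt{d\log(1/\eps)}/\eps\big)$.
\end{theorem}

For comparison, the sample complexity of SGD does not depend on $d$, while that of GD with its standard parameters is linear in $d$ \cite{Liv24}.

\section{Lower bounds against general first-order methods}

\subsection{Overview and technical preliminaries}

Set $\beta=10\eps$. In all our constructions, a good solution must move a constant distance along two hidden directions $e_1$ and $e_2$. Example $x$ reveals $\beta e_1+\xi_x$, where $\xi_x$ is a unit noise vector of its own. To move along $e_1$ inside the unit ball, the method must combine $\Omega(1/\beta^2)$ examples. Its query then correlates with their noise vectors.

The direction $e_2$ appears only in affine functions that become active after the method has moved along $e_1$. So the method has to show the loss which examples it used before it can learn about $e_2$. For Theorem~\ref{thm:traj}, the loss gives those examples a different gradient. For Theorem~\ref{thm:stab}, it reveals $\beta e_2$ together with a new unit noise vector that names them. Extracting $e_2$ from $T$ such replies leaves noise of norm $\Omega(1/(\beta\sqrt T))$ in the output, and the second loss $\psi$ detects this noise.

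\paragraph{Templates}
Let $D$ be uniform on $[N]$. We identify a sample of distinct examples with a subset of $[N]$. Let $\cH$ be a finite-dimensional Euclidean space with an orthonormal basis that contains $e_1,e_2,\xi_1,\dots,\xi_N$. For $z,y\in\cH$ write $z(y)=\langle z,y\rangle$, $z_1=z(e_1)$ and $z_2=z(e_2)$. A \emph{template} is a function
\begin{equation}\label{eq:template}
\tilde f(z,x)=-\beta z_1-z(\xi_x)+H(z,x).
\end{equation}
Here $H(\cdot,x)$ is a sum of at most two terms. Each term is the maximum of $0$ and finitely many affine functions, which we call \emph{pieces}. We require every piece to have slope of norm at most $2$ and value at most $-\beta/4$ at $z^\circ=\frac23(e_1+e_2)$.

Let $\Gamma:\cH\to\R^d$ have independent $N(0,1/d)$ entries, and define
\[
f(w,x)=\tilde f(\Gamma^\top w,x).
\]
The subgradient is obtained by selecting, in each maximum, the first maximizer in a fixed order.

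We use the following standard fact \cite[Theorem II.13]{DS}. On a fixed subspace of dimension $n\le d$, the largest singular value of $\Gamma$ is at most $1+\sqrt{n/d}+\tau$, and the smallest is at least $1-\sqrt{n/d}-\tau$. Each bound fails with probability at most $e^{-\tau^2d/2}$.

\begin{lemma}\label{lem:span}
Fix a subspace $\cE\subseteq\cH$ of dimension at most $d/4$. Let $w\in\B$ be a function of $\Gamma|_\cE$, let $z=\Gamma^\top w$, and let $p$ be the orthogonal projection of $z$ onto $\cE$. Then $\Pr(\|p\|>2)\le e^{-d/8}$. Moreover, for every fixed unit vector $y$ and every $\tau>0$,
\[
\Pr\big(|z(y)-p(y)|>\tau\big)\le2e^{-\tau^2d/2}.
\]
\end{lemma}
\begin{proof}
The first claim holds because $\|p\|$ is at most the operator norm of $\Gamma|_\cE$. For the second, let $y^\perp$ be the component of $y$ orthogonal to $\cE$. Then $z(y)-p(y)=\langle w,\Gamma y^\perp\rangle$. Conditioned on $\Gamma|_\cE$, this is a centered Gaussian with variance at most $1/d$.
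\end{proof}

\begin{lemma}\label{lem:good}
Suppose that $N\ge(10^3/\beta)^2$, that $K\ge N$ bounds the total number of pieces, and that $d\ge C\beta^{-2}\log(K/\delta)$. With probability at least $1-\delta$, the function $f$ is $8$-Lipschitz and every $w\in\B$ satisfies, with $z=\Gamma^\top w$,
\begin{equation}\label{eq:excess}
F(w)-\min_\B F\ge\beta(0.66-z_1)+\E_xH(z,x).
\end{equation}
\end{lemma}
We call such a $\Gamma$ \emph{good}.
\begin{proof}
Let $\bar\xi=\frac1N\sum_x\xi_x$. By a union bound, $\Gamma$ expands every slope, every vector $\beta e_1+\xi_x$, and $\bar\xi$ by a factor of at most $3/2$. This gives the Lipschitz bound. It also gives $|z(\bar\xi)|\le0.002\beta$ for all $w\in\B$.

Except with probability $e^{-\Omega(d)}$, the smallest singular value of $\Gamma$ on $\mathrm{span}(e_1,e_2)$ is at least $0.95>\|z^\circ\|$. Then the least-norm vector $w^\circ$ with $\langle w^\circ,\Gamma e_1\rangle=\langle w^\circ,\Gamma e_2\rangle=2/3$ lies in $\B$. By Lemma~\ref{lem:span} and a union bound, each piece changes by at most $\beta/8$ between $z^\circ$ and $\Gamma^\top w^\circ$. So $H$ vanishes at $\Gamma^\top w^\circ$, and $F(w^\circ)\le-\frac23\beta+0.002\beta$. Comparing with \eqref{eq:template} gives \eqref{eq:excess}.
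\end{proof}

\paragraph{Histories}
Fix the sample and the random bits of the method. A \emph{history} is a list of the affine functions selected at the first $t$ queries, for some $0\le t\le T$. Any candidate history defines a simulated run, in which we reply with the values and gradients of the listed functions whether or not they are the true maximizers. (We extend the method arbitrarily to inconsistent replies.)

Let $\cE$ contain the slopes of the reported functions. The next point of the simulated run, which is a query or the output, is then a function of $\Gamma|_\cE$. So Lemma~\ref{lem:span} applies to it. A union bound over a family of candidate histories covers the real run for as long as its history stays in that family.

The last preliminary is the counting step. Set
\[
k=\lceil(40\beta)^{-2}\rceil,\qquad\theta=\frac1{20\beta m}.
\]

\begin{lemma}\label{lem:count}
If $\|p\|\le2$ and $\beta\sum_{x\in S}p(\xi_x)\ge1/10$, then $U=\{x\in S:p(\xi_x)\ge\theta\}$ has at least $k$ elements.
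\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $2\sqrt{|U|}\ge\sum_{x\in U}p(\xi_x)\ge\frac1{10\beta}-m\theta=\frac1{20\beta}$.
\end{proof}

For the rest of this section let
\[
M=\lceil mT/\eps\rceil,\qquad N=M^8,\qquad\lambda=M^{-5},\qquad\nu=M^{-8}.
\]
Since $\eps$ is small, $M$ is large, $k\le M^2$ and $\theta\ge1/M$. Also $\nu^2d\ge M^5$. The sample has distinct elements except with probability $M^{-6}$.

\subsection{Proof of Theorem~\ref{thm:traj}}\label{sec:prf1}

Add one more basis vector $u$, and draw $b$ uniformly from $[1/8,1/4]$. Define $g(z)=2\beta(z_1-z_2-b)$ and
\[
H(z,x)=\max\big\{0,\ g(z),\ g(z)+z(u)+\lambda\big(z(\xi_x)-\theta/2\big)\big\}.
\]
Consider the simulated run in which the function $0$ is always selected. It does not depend on $b$, and we may take $\cE=\mathrm{span}\{\beta e_1+\xi_x:x\in S\}$. Every $p\in\cE$ satisfies
\[
p_2=p(u)=0,\qquad p(\xi_x)=0\ \text{ for }x\notin S,\qquad p_1=\beta\sum_{x\in S}p(\xi_x).
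\]
With probability at least $0.99$ all of the following hold.
\begin{enumerate}
\item The sample has distinct elements, $\Gamma$ is good, and $\|\Gamma y\|\ge\|y\|/2$ for all $y\in\cH$. The last condition uses $\dim\cH=N+3\le d/16$.
\item At all $T+1$ points of the simulated run, $\|p\|\le2$ and every coordinate of $z-p$ is at most $\nu$ in absolute value.
\item At all $T$ simulated queries, $|z_1-z_2-b|>M^{-2}$. Over the choice of $b$, this fails with probability at most $16T/M^2$.
\end{enumerate}
Assume these events. At a simulated query with $z_1-z_2<b$ we have $g(z)<-M^{-3}$, and the last piece is at most $g(z)+\nu+3\lambda<0$. So the real run agrees with the simulated run up to and including the first query with $z_1-z_2>b$.

If there is no such query, the two runs have the same output. There $H\ge g/2$ and $z_2\le\nu$. By \eqref{eq:excess} the excess risk is at least $\beta(0.41-\nu)\ge4\eps$. For good $\Gamma$ this has probability at most $1/4$, by the assumption on the method.

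Otherwise, consider the first such query. There $g(z)>0$ and $p_1\ge1/8-2\nu$, so the set $U$ of Lemma~\ref{lem:count} has at least $k$ elements. Since $\lambda(\theta/2-\nu)>\nu$, every $x\in U$ selects the last piece and no $x\notin S$ does. Hence $\nabla F_S-\nabla F=\Gamma\Delta$ for a vector $\Delta$ with
\[
\Delta(u)\ge\frac km-\frac mN\ge\frac k{2m}.
\]
Thus $\|\nabla F_S-\nabla F\|\ge k/(4m)\ge c/(\eps^2m)$.

With probability at least $0.99-1/4$, then, $\Gamma$ is good and this bound holds at some query. By averaging, we can fix $b$ and a good $\Gamma$ for which the bound holds with probability at least $1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}\label{sec:prf2}

\subsubsection{The Construction}

\paragraph{Defining $f$:}
An \emph{index} is a pair $j=(R,s)$, where $R\subseteq[N]$ has size $k$ and $s\in[T+1]$. We call $R=R_j$ its \emph{label}. Add a basis vector $\zeta_j$ for every index, and define
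\[
\ell_j(z)=2\beta(z_1-z_2)-\frac\beta2+z(\zeta_j)+\lambda\sum_{x\in R_j}z(\xi_x),
\qquad H(z)=\max\{0,\max_j\ell_j(z)\}.
\]
The function $H$ is the same for all examples. Let $A_j$ denote the slope of $\ell_j$.

\paragraph{Defining $\psi$:}
With $z=\Gamma^\top w$, let
\[
\psi(w,x)=z(\xi_x)+\max_I\Big(-\frac1{\sqrt T}\sum_{j\in I}z(\zeta_j)\Big).
\]
Here $I$ ranges over sets of at most $T$ indices whose labels all contain $x$, including the empty set. In total this involves at most $e^{M^4}$ slopes in $\cH$, each of norm at most $2$. So $\psi$ is $8$-Lipschitz except with probability $e^{-M}$. We add this requirement to the definition of a good $\Gamma$.

\subsubsection{Continuing with the proof}

A history is now a sequence of at most $T$ entries, each an index or the function $0$. Let $J$ be the set of indices in it, and let $\cE$ be spanned by $\{\beta e_1+\xi_x\}_{x\in S}$ and $\{A_j\}_{j\in J}$.

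Call a run \emph{regular} if the sample has distinct elements and, at every query and at the output, $\|p\|\le2$ and every coordinate of $z-p$ is at most $\nu$ in absolute value. There are at most $e^{M^4}$ histories and at most $e^{M^4}$ basis vectors. By Lemmas~\ref{lem:span} and~\ref{lem:good}, conditioned on $\Gamma$ being good, the run is regular with probability $1-O(M^{-6})$.

Write $p=\sum_{x\in S}c_x(\beta e_1+\xi_x)+\sum_{j\in J}a_jA_j$, and let $a=\sum_{j\in J}a_j$. Then $a_j=p(\zeta_j)$, so $|a|\le2T$ in a regular run. If all labels in $J$ are contained in $S$, then $p(\xi_x)=0$ for $x\notin S$, and
\begin{equation}\label{eq:coords}
p_1=\beta\sum_{x\in S}c_x+2\beta a,\qquad p_2=-2\beta a,\qquad\sum_{x\in S}p(\xi_x)=\sum_{x\in S}c_x+\lambda ka .
\end{equation}

\begin{lemma}\label{lem:labels}
In a regular run, every selected index has its label contained in $S$.
\end{lemma}
\begin{proof}
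Suppose this holds for the current set $J$, and that the next query selects $j\notin J$. Then $|z(\zeta_j)|\le\nu$. Also $|z(\xi_x)|\le3$ for all $x$, and $\lambda k\le M^{-3}$.

For each $j'\in J$, the inequality $\ell_{j'}(z)\le\ell_j(z)$ gives $a_{j'}\le2\nu+6\lambda k$. Hence $a\le7M^{-2}$. The inequality $\ell_j(z)\ge0$ gives $p_1-p_2\ge1/4-O(M^{-2})$. By \eqref{eq:coords},
\[
\beta\sum_{x\in S}p(\xi_x)=p_1-p_2-(4-\lambda k)\beta a\ge\frac1{10}.
\]
So the set $U\subseteq S$ of Lemma~\ref{lem:count} has at least $k$ elements.

Suppose $R_j$ contains some $y\notin S$. Then there is an $x\in U\setminus R_j$. Replace $y$ by $x$ to obtain a label $R'$. Among the $T+1$ indices with this label, choose $j'\notin J$. Then
\[
\ell_{j'}(z)-\ell_j(z)\ge\lambda(\theta-2\nu)-2\nu>0,
\]
which contradicts the selection of $j$.
\end{proof}

Now let $z$ and $p$ correspond to the output of a regular run. For any $j\notin J$,
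\[
H(z)\ge\tfrac12\ell_j(z)\ge\beta(z_1-z_2)-\beta/4-2M^{-3}.
\]
By \eqref{eq:excess} the excess risk is at least $\beta(0.4-p_2)$. Since $H\ge0$, it is also at least $\beta(0.65-p_1)$.

Take expectations conditioned on $\Gamma$ being good, and let $\mathbf 1$ indicate a regular run. The excess risk is nonnegative and has expectation at most $\eps=\beta/10$. Therefore
\begin{equation}\label{eq:progress}
\E[\mathbf 1\,p_1]\ge1/2,\qquad\E[\mathbf 1\,p_2]\ge1/4 .
\end{equation}

We next evaluate $\psi$ in a regular run. For $x\in S$ take $I=\{j\in J:x\in R_j\}$. By Lemma~\ref{lem:labels}, each $j\in J$ is used by exactly $k$ examples of the sample. With \eqref{eq:coords} this gives
\[
\frac1m\sum_{x\in S}\psi(w_S,x)\ge\frac1m\sum_{x\in S}p(\xi_x)-\frac{ka}{m\sqrt T}-2\sqrt T\nu
\ge\frac{p_1+p_2}{\beta m}+\frac{k\,p_2}{2\beta m\sqrt T}-O(M^{-2}).
\]
For $x\notin S$, no label in $J$ contains $x$, so $\psi(w_S,x)\le2\sqrt T\nu$. Also $|\psi|\le8$ on $\B$, and $S$ has mass $m/N$. Hence $\E_x\psi(w_S,x)\le O(M^{-2})$.

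Irregular runs change the expected gap by $O(M^{-6})$. By \eqref{eq:progress}, the expected gap is at least
\[
\frac3{4\beta m}+\frac k{8\beta m\sqrt T}-O(M^{-2}).
\]
Since $k\ge(40\beta)^{-2}$, some good $\Gamma$ satisfies \eqref{eq:gap}.

It remains to deduce the bound on $\gamma$. For each $x$, add a new example $x^\dagger$ of probability zero with $f(\cdot,x^\dagger)=\psi(\cdot,x)$. This does not affect the run. Let $S^{(i)}$ be $S$ with $x_i$ replaced by an independent copy. Stability at the example $x_i^\dagger$ gives
\[
\E\psi(w_S,x_i)\le\E\psi(w_{S^{(i)}},x_i)+\gamma=\E\,\E_x\psi(w_S,x)+\gamma .
\]
So the left side of \eqref{eq:gap} is at most $\gamma$. \qed

\section{Full-batch methods}\label{sec:fb}

\subsection{Brief overview}

A full-batch method sees only the average of the vectors $\beta e_1+\xi_x$, so it must use all $m$ examples together. We therefore use labels of size $m$, and arrange that the selected label is always exactly $S$. Each example $x$ penalizes the noise vectors whose label does not contain $x$. This penalty vanishes on the sample, so the method never sees it. It is large on the population.

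The difficulty is to do this when $d$ is only about $m^2$. Each example has weight about $1/m$ in the query, which is barely above the noise level $1/\sqrt d$. This is too weak to single out $S$ among labels that have unrelated noise vectors. The method can also cancel these weights using later gradients.

We deal with both problems by arranging the pieces in a tree. Each node reads the label from the noise vector of its parent. Cancelling one vector then leaves a larger weight on another, so the label is never lost. Some nodes use noise vectors that are sums over the examples of the label, and these can be decoded from small weights. A priority offset keeps the label in this form until its weight is large. Only then is it passed to the unrelated vectors on which the penalty acts.

\subsection{The Construction}

Assume $\beta\le1/160$ and $T\le(20\beta)^{-4}$. In this section let
\[
N=\lceil(10^3m/\beta)^2\rceil,\qquad\lambda=\frac1{2T},\qquad\nu=\frac{\beta}{10^4\,T^2m}.
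\]
A label is now a set $R\subseteq[N]$ of size $m$.

\paragraph{Defining the tree:}
Take a tree of depth $T+1$ with root $o$. Every other node $v$ has a parent $v^-$, a sign $\sigma_v\in\{-1,1\}$ and a priority $\pi_v\in\{0,1\}$. Each internal node has $T+1$ children for each of the four combinations of sign and priority.

A node is \emph{additive} if it is the root, or if it has priority $1$ and an additive parent. All other nodes are \emph{coded}. The basis of $\cH$ consists of $e_1,e_2,u$, a vector $\xi_{v,x}$ for each additive $v$ and $x\in[N]$, and a vector $\zeta_{v,R}$ for each coded $v$ and label $R$. We set $\xi_x=\xi_{o,x}$ and define the unit vectors
\[
\chi_{v,R}=\begin{cases}m^{-1/2}\sum_{x\in R}\xi_{v,x}&\text{if $v$ is additive},\\ \zeta_{v,R}&\text{if $v$ is coded}.\end{cases}
\]

\paragraph{Defining $f$:}
For $v\ne o$ and a label $R$, let
\[
\ell_{v,R}(z)=2\beta(z_1-z_2)-\frac\beta2+\pi_v\Big(z(u)+\frac\beta4\Big)+z(\chi_{v,R})+\lambda\sigma_v\,z(\chi_{v^-,R}).
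\]
The penalty is
\[
P(z,x)=\max\Big\{0,\ \max_I\Big(-\frac1{\sqrt T}\sum_{(v,R)\in I}z(\zeta_{v,R})-\beta\Big)\Big\},
\]
where $I$ ranges over sets of at most $T$ pairs with $v$ coded and $x\notin R$. We use the template \eqref{eq:template} with
\[
H(z,x)=\max\{0,\max_{v,R}\ell_{v,R}(z)\}+P(z,x).
\]
The logarithm of the number of pieces is $O(T^2\log(2T)+Tm\log N)$. By Lemma~\ref{lem:good}, $\Gamma$ is good with probability at least $0.99$.

\subsection{Proof of Theorem~\ref{thm:fb}}

The sample has distinct elements with probability at least $0.99$. Fix such a sample and the random bits of the method.

Call a history \emph{clean} if two conditions hold at each of its queries. First, every example of the sample selects $0$ in its penalty. Second, the first maximum selects either $0$ or a piece $\ell_{v,S}$ whose parent $v^-$ is the root or was selected earlier.

Given a clean history, let $J$ be the set of selected nodes and $J_o=J\cup\{o\}$. The set $J_o$ is closed under taking parents, so its nodes have depth at most $T$. Let $A_v$ be the slope of $\ell_{v,S}$, and let $A_o=\sqrt m\,\beta e_1+\chi_{o,S}$. The linear part of the empirical risk has slope $-A_o/\sqrt m$. So every reported slope lies in
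\[
\cE=\mathrm{span}\{A_v:v\in J_o\}.
\]
This is where we use that the method is full-batch.

Write $\rho=z-p$, and for a label $R$ write $h=|R\setminus S|$. With probability at least $0.99$, the following hold at the next point of every clean history:
\begin{equation}\label{eq:noise}
\begin{gathered}
\|p\|\le2,\qquad|\rho(y)|\le\nu\ \text{ for all $y$ of the form }e_1,\,e_2,\,u,\,\xi_{v,x},\,\chi_{v,S},\\
|\rho(\zeta_{v,R})|\le\nu\sqrt h\ \text{ for all coded $v$ and all }R\ne S.
\end{gathered}
\end{equation}
Indeed, the numbers of clean histories and of nodes are both $e^{O(T\log(2T))}$. There are at most $(mN)^h$ labels with a given $h$. So \eqref{eq:noise} follows from Lemma~\ref{lem:span} and a union bound once $\nu^2d\ge C(T\log(2T)+\log N)$, which our assumption on $d$ ensures.

For additive $v$, \eqref{eq:noise} gives
\begin{equation}\label{eq:addnoise}
|\rho(\chi_{v,R}-\chi_{v,S})|\le2h\nu/\sqrt m\le2\nu\sqrt h .
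\end{equation}
Consequently every piece satisfies
\begin{equation}\label{eq:piecenoise}
|\ell_{v,R}(z)-\ell_{v,R}(p)|\le6\nu\sqrt{\max\{h,1\}} .
\end{equation}

Next we describe $p$. Write $p=\sum_{v\in J_o}a_vA_v$, let $y_v=p(\chi_{v,S})$, and let $Y=\max_v|y_v|\le2$. Then $y_v=0$ for $v\notin J_o$. For $v\in J_o$,
\begin{equation}\label{eq:y}
y_v=a_v+\lambda\sum_{v'\in J:\ (v')^-=v}\sigma_{v'}a_{v'} .
\end{equation}
Since $\lambda|J|\le1/2$, applying \eqref{eq:y} at a node with the largest $|a_v|$ gives
\begin{equation}\label{eq:amax}
\max_{v\in J_o}|a_v|\le2Y .
\end{equation}
The other coordinates are
\begin{equation}\label{eq:p}
p_1=\sqrt m\,\beta a_o+2\beta\sum_{v\in J}a_v,\qquad p_2=-2\beta\sum_{v\in J}a_v,\qquad p(u)=\sum_{v\in J}\pi_va_v .
\end{equation}
For $R\ne S$, we have $p(\chi_{v,R})=(1-h/m)y_v$ if $v$ is additive, and $p(\chi_{v,R})=0$ if $v$ is coded.

Decompose $\ell_{v,R}(p)=\Lambda_{\pi_v}+V_{v,R}$, where
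\[
\Lambda_0=2\beta(p_1-p_2)-\frac\beta2,\qquad\Lambda_1=\Lambda_0+p(u)+\frac\beta4,\qquad V_{v,R}=p(\chi_{v,R})+\lambda\sigma_vp(\chi_{v^-,R}).
\]
Choose $v^*\in J_o$ with $|y_{v^*}|=Y$. For each priority $\pi$, the node $v^*$ has a child $v\notin J$ of priority $\pi$ with $\sigma_vy_{v^*}=Y$. Denote the piece $\ell_{v,S}$ of this child by $\ell^{(\pi)}$. Then
\begin{equation}\label{eq:rival}
\ell^{(\pi)}(z)\ge\Lambda_\pi+\lambda Y-6\nu .
\end{equation}

The next lemma is the main step. We prove it in Section~\ref{sec:clean}.

\begin{lemma}\label{lem:clean}
Under \eqref{eq:noise}, the history of the real run is clean.
\end{lemma}

Given Lemma~\ref{lem:clean}, the description above applies to the output. By \eqref{eq:rival}, the first maximum in $H$ is at least
\[
\tfrac12\ell^{(0)}(z)\ge\beta(p_1-p_2)-\beta/4-3\nu .
\]
So for good $\Gamma$, \eqref{eq:excess} gives
\begin{equation}\label{eq:final}
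F(w_S)-\min_\B F\ge\beta(0.4-p_2)+\E_xP(z,x).
\end{equation}
If $p_2\le0.1$, this is at least $0.3\beta=3\eps$.

Suppose instead that $p_2>0.1$. Let $J'\subseteq J$ be the nodes of priority $0$, all of which are coded. By \eqref{eq:y}, \eqref{eq:amax} and \eqref{eq:p},
\[
-\sum_{v\in J'}y_v\ge-\sum_{v\in J'}a_v-\lambda\sum_{v\in J}|a_v|\ge\frac{p_2}{2\beta}+p(u)-2\ge\frac1{20\beta}-4\ge\frac1{40\beta}.
\]
For every $x\notin S$, the set $I=\{(v,S):v\in J'\}$ is allowed in the penalty. Since $\sqrt T\le1/(400\beta^2)$,
\[
P(z,x)\ge\frac1{40\beta\sqrt T}-\sqrt T\nu-\beta\ge8\beta .
\]
At least half of the population lies outside $S$, and $p_2\le2$. So the right side of \eqref{eq:final} is at least $4\beta-1.6\beta\ge3\eps$.

Thus with probability at least $0.97$, $\Gamma$ is good and the excess risk is at least $3\eps$. Averaging over $\Gamma$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:clean}}\label{sec:clean}

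Assume the history so far is clean, and consider the next query. For $x\in S$, every label in $P(\cdot,x)$ differs from $S$. By \eqref{eq:noise}, each piece of this penalty is at most $\sqrt{Tm}\,\nu-\beta<0$. So all penalties on the sample select $0$. It remains to examine the first maximum.

Suppose first that $Y\le\beta/(32T\sqrt m)$. By \eqref{eq:amax} and \eqref{eq:p},
\[
2\beta|p_1-p_2|+|p(u)|+|V_{v,R}|\le5T\sqrt m\,Y\le5\beta/32 .
\]
By \eqref{eq:piecenoise}, every $\ell_{v,R}(z)$ is at most $-\beta/4+5\beta/32+6\nu\sqrt m<0$. So $0$ is selected.

From now on $Y>\beta/(32T\sqrt m)$, which implies
\begin{equation}\label{eq:signal}
\lambda Y\ge150\,\nu\sqrt m .
\end{equation}
Take any piece $\ell_{v,R}$ with $R\ne S$ or $v^-\notin J_o$. We show that some other piece is strictly larger at $z$, so that this one is not selected.

\paragraph{Case 1: $V_{v,R}\le\lambda Y/2$.}
By \eqref{eq:piecenoise}, \eqref{eq:rival} and \eqref{eq:signal},
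\[
\ell^{(\pi_v)}(z)-\ell_{v,R}(z)\ge\lambda Y/2-12\nu\sqrt m>0 .
\]
Note that $V_{v,R}=0$ if $v^-\notin J_o$, and also if $R\ne S$ and $v^-$ is coded. So in the remaining cases $R\ne S$ and $v^-$ is additive.

\paragraph{Case 2: $V_{v,R}>\lambda Y/2$ and $v$ is additive.}
Here $V_{v,R}=(1-h/m)V_{v,S}$, so $V_{v,S}>\lambda Y/2$. We compare with the correct label at the same node. By \eqref{eq:addnoise} and \eqref{eq:signal},
\[
\ell_{v,S}(z)-\ell_{v,R}(z)\ge\frac hm\cdot\frac{\lambda Y}2-\frac{3h\nu}{\sqrt m}>0 .
\]

\paragraph{Case 3: $V_{v,R}>\lambda Y/2$ and $v$ is coded.}
Since the parent is additive, $\pi_v=0$. Also $V_{v,R}\le(1-h/m)\lambda Y$. If $Y\ge\beta/(16T)$, then $\lambda Y/m\ge300\nu$, and
\[
\ell^{(0)}(z)-\ell_{v,R}(z)\ge h\lambda Y/m-12\nu\sqrt h>0 .
\]
If $Y<\beta/(16T)$, then $|p(u)|\le2TY\le\beta/8$. Hence $\Lambda_1-\Lambda_0\ge\beta/8$, and
\[
\ell^{(1)}(z)-\ell_{v,R}(z)\ge\beta/8-12\nu\sqrt m>0 .
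\]
In every case the history remains clean. \qed

\appendix
\section{Proofs of the upper bounds}\label{app:upper}

These bounds combine standard tools. In each case we obtain accuracy $O(\eps)$, which suffices after rescaling $\eps$. Let $n=\lceil1/\eps^2\rceil$.

\paragraph{Theorem~\ref{thm:traj}.}
Take $m\ge2n$ and run one-pass SGD on the first $n$ examples. The other $m-n$ examples are independent of the $n$ queries. By the bounded differences inequality and a union bound, with probability at least $2/3$ every query satisfies
\[
\|\nabla F_S(w_t)-\nabla F(w_t)\|=O\Big(\frac nm+\sqrt{\frac{\log n}m}\Big).
\]
This is at most $\eps$ when $m=C/\eps^3$.

\paragraph{Theorem~\ref{thm:stab}.}
Choose two disjoint random subsamples $S_1,S_2$ of size $n$. Let $\hat w$ minimize $F_{S_1}(w)+\frac\eps2\|w\|^2$ over $\B$. Its expected excess risk is $O(\eps)$, and replacing one example of $S_1$ moves it by $O(1/(\eps n))=O(\eps)$ \cite{SSSS}.

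In $T/2$ steps, the subgradient method for strongly convex functions minimizes this objective to error $O(1/(\eps T))$ \cite[Theorem 3.9]{Bub}. It therefore finds $w'$ with $\|w'-\hat w\|\le r:=C/(\eps\sqrt T)$. Now run one-pass SGD on $S_2$ over the set $\{w\in\B:\|w-w'\|\le r\}$. This set contains $\hat w$, so the averaged iterate has expected excess risk $O(\eps)$. It always lies within $2r$ of $\hat w$.

Run the method on two neighboring samples with the same random bits. With probability $1-2n/m$ the changed example is unused and the outputs agree. Otherwise they differ by at most $4r+O(\eps)$. Hence
\[
\gamma=O\Big(\frac nm(\eps+r)\Big)=O\Big(\frac1{\eps m}+\frac1{\eps^3m\sqrt T}\Big).
\]

\paragraph{Theorem~\ref{thm:fb}.}
We combine noisy gradient descent \cite{BST} with the Bregman decomposition of \cite{CLY}. Run \eqref{eq:gd} for $n$ steps with $\eta=\eps$, adding independent $N(0,I/d)$ noise to each empirical gradient. Output the average iterate. The noise has second moment $1$, so the standard analysis of SGD gives $\E F_S(w_S)\le\min_\B F_S+O(\eps)$.

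Let $q=\ln(1/\eps)$. By composition of Gaussian mechanisms \cite{Mir}, the R\'enyi divergence of order $q$ between the outputs on neighboring samples is at most $2qL^2nd/m^2$. This is at most $1$ when $m\ge C\sqrt{d\log(1/\eps)}/\eps$.

Let $w^\star$ minimize $F$ over $\B$. Subdifferentiation commutes with expectation \cite{RW}. So there are subgradients $g_x$ of $f(\cdot,x)$ at $w^\star$ whose mean $\bar g$ satisfies $\langle\bar g,w-w^\star\rangle\ge0$ on $\B$. Define
\[
\phi(w,x)=f(w,x)-f(w^\star,x)-\langle g_x-\bar g,w-w^\star\rangle .
\]
On $\B$ we have $0\le\phi\le6L$, and $\E_x\phi(w,x)$ is the excess risk of $w$. For a uniformly random $i\in[m]$ and $m\ge1/\eps^2$,
\[
\E\phi(w_S,x_i)\le\E\big[F_S(w_S)-F_S(w^\star)\big]+2\,\E\Big\|\frac1m\sum_{j=1}^mg_{x_j}-\bar g\Big\|=O(\eps).
\]
By H\"older's inequality and the divergence bound,
\[
\E\frac{\phi(w_{S^{(i)}},x_i)}{6L}\le\Big(e\cdot\E\frac{\phi(w_S,x_i)}{6L}\Big)^{1-1/q}=O(\eps).
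\]
Since $x_i$ is independent of $S^{(i)}$, the left side is the expected excess risk divided by $6L$. \qed

\end{document}
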